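# Locally stationary Gaussian textures with the same local spectrum can have different minimax rates

Claude

*Autonomous unpublished manuscript*

**Summary.** This article determines the minimax exponent for estimating the local autocorrelation, at one point, of a locally stationary Gaussian moving average field observed without noise on an $N\times N$ grid. The field is built from finitely many compactly supported filters, such as wavelets, that share one innovation field. Its amplitudes lie in a small $\alpha$-Hölder ball, $\alpha>1$, about a smooth reference. If the zeros of the transfer function are simple, and explicit non-degeneracy and rank conditions hold, the risk is $N^{-\rho+o(1)}$ with

$$\rho=\frac{\alpha}{\alpha+1}\max\Big\{1,\frac{\alpha+1-\kappa}{2}\Big\}.$$

The integer $\kappa$ is computed from the zeros at which a Poisson bracket is positive, and is infinite if there are none. For finite $\kappa$ and large $\alpha$, this nonparametric rate is faster than the parametric rate $1/N$. The sign of the bracket is not a function of the local spectrum. We exhibit two families of Haar textures with identical local spectra whose exponents, for $\alpha\ge2$, are $\alpha/(\alpha+1)$ and $\alpha^2/(2\alpha+2)$.

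*Keywords:* random field; local spectrum; non-invertible moving average; minimax rate; wave packet; texture measure

## 1 Introduction

Models of non-stationary texture usually have to be fitted to a single image. This is possible because the field is almost stationary near each point, so that neighbouring pixels can be pooled. Eckley, Nason and Treloar (2010) (henceforth ENT) made the idea precise for lattice data, by extending the wavelet processes of Nason, von Sachs and Kroisandt (2000). They describe a texture by a local spectrum and a local covariance. Among their closing questions, they ask for a two-dimensional theory of the locally stationary Fourier models of Dahlhaus (1997), and they ask which measures should be extracted from a texture.

Pooling suggests an answer to both questions. One smooths local second moments, with error $N^{-\alpha/(\alpha+1)}$ under $\alpha$-Hölder variation, and one expects the local spectrum to govern what can be learned. For Gaussian time series whose spectra are bounded away from zero, this expectation is well founded. The asymptotic Kullback–Leibler divergence is a functional of the local spectra (Dahlhaus, 1996), and under smoothness conditions the experiment is equivalent to observing the log spectrum in white noise (Butucea, Meister and Rohde, 2024).

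We show that this answer fails for some of the simplest Fourier models in two dimensions: Gaussian moving average (MA) fields of finite order, observed without noise. Their transfer functions can have zeros that survive every small perturbation. At such a zero, non-stationarity of one sign forces the image to satisfy many almost exact linear relations, and these reveal the filter far more accurately than pooling does. Non-stationarity of the other sign gives no gain in the exponent. Theorem 1 gives the exact exponent over small Hölder balls, for simple zeros that satisfy a non-degeneracy condition and a rank condition.

Section 2 introduces the model and states the theorem. Section 3 constructs the estimator and Section 4 gives the matching lower bound. Section 5 returns to texture analysis. Proofs are in the Appendix.

## 2 Locally stationary moving average fields

### 2.1 Motivation

On the triangle $r_1,r_2\ge0$, $r_3=n-r_1-r_2\ge0$, consider the slowly varying MA field

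$$Y_r=(r_3\xi_r+r_1\xi_{r-(1,0)}+r_2\xi_{r-(0,1)})/n .$$

Collecting the coefficient of each innovation shows that

$$\sum_r \frac{x_1^{r_1}x_2^{r_2}}{r_1!\,r_2!\,r_3!}\,Y_r=0\qquad\text{whenever }1+x_1+x_2=0 .$$

Thus about $n^2/2$ pixels obey $n+1$ exact linear relations. A non-zero stationary MA field obeys none on any finite set. We shall use approximate relations of this kind as measurements of an unknown filter.

The underlying analytic phenomenon is classical. Hörmander (1960) showed that a non-vanishing Poisson bracket produces approximate null vectors of a differential operator. Our construction of such vectors follows Dencker, Sjöstrand and Zworski (2004). See Trefethen and Chapman (2004) for banded matrices, and Guinea, Katsnelson and Geim (2010) for a physical counterpart in strained graphene. Hörmander (1963, Section 6.2) and Wittsten (2012) showed that such operators are essentially determined by their ranges. Our problem is statistical: we see one random element of the range, the coefficients have finite smoothness, and we want the optimal error.

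Spatial MA models go back at least to Haining (1978), and spatially varying kernels were used by Higdon, Swall and Kern (1999). Anderes and Stein (2011) and Kurisu (2022) develop local estimation for non-stationary fields. In stationary MA time series, a unit root is known to speed up parametric estimation (Davis and Dunsmuir, 1996; Davis and Song, 2011). We know of no earlier result that gives the rates below.

### 2.2 The model

Let $\psi=(\psi_1,\dots,\psi_m)$ be linearly independent, finitely supported real filters on $\mathbb Z^2$. We assume throughout that $\hat\psi(\omega)=\sum_k\psi(k)\mathrm e^{ik\cdot\omega}\in\mathbb C^m$ is non-zero for every real $\omega$, so that the translates of the filters form a frame. Dot products are bilinear, and $h=1/N$.

**Definition 1.** The *locally stationary MA field* with amplitude $W:\mathbb R^2\to\mathbb R^m$ is

$$X_r=\sum_{u\in\mathbb Z^2}W(hu)\cdot\psi(r-u)\,\xi_u,\qquad r\in\mathcal R=\{0,\dots,N-1\}^2,\tag{1}$$

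where the $\xi_u$ are independent $N(0,1)$ variables. Its *transfer function* is $A_W(z,\omega)=W(z)\cdot\hat\psi(\omega)$ and its *local spectrum* is $|A_W|^2$. Its *local covariance* and *local autocorrelation* are $C(W(z),\tau)$ and $\theta(W(z))$, where

$$C(w,\tau)=\sum_k\{w\cdot\psi(k)\}\{w\cdot\psi(k+\tau)\},\qquad \theta(w)=\big(C(w,\tau)/C(w,0)\big)_\tau .$$

The vector $\theta$ has finitely many non-zero entries. It is smooth for $w\neq0$ and is unchanged when $w$ is rescaled.

ENT represent MA fields as combinations of Haar MA fields. Model (1) is such a combination, with varying amplitudes and *common* innovations. It differs from their locally stationary two-dimensional wavelet (LS2W) model, in which each scale and direction has its own innovations.

**Definition 2.** Fix $z_0\in(0,1)^2$, $\alpha>1$ and a bounded reference amplitude $W^\circ$ with bounded derivatives of all orders. The *minimax risk* is

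$$R_N=\inf_{\hat\theta}\sup_{W\in\mathcal W}\mathbb E\,|\hat\theta-\theta(W(z_0))|,\qquad \mathcal W=\{W:\|W-W^\circ\|_{C^\alpha}\le r_0\}.$$

The Hölder norm involves derivatives up to order $d=\lceil\alpha\rceil-1$.

### 2.3 Zeros of the transfer function

Write $A=A_{W^\circ}$.

**Definition 3.** A *zero* at $z$ is a frequency $\omega\in(\mathbb R/2\pi\mathbb Z)^2$ with $A(z,\omega)=0$. Put $a=\nabla_zA$ and $b=\nabla_\omega A$ there. The zero is *simple* if $\operatorname{Re}b$ and $\operatorname{Im}b$ are linearly independent. A simple zero is *positive* or *negative* according to the sign of its *bracket*

$$B=\operatorname{Im}(b\cdot\bar a).$$

Simple zeros persist under small perturbations. They occur in distinct pairs $\pm\omega$ with a common bracket. Let $\omega_1,\dots,\omega_p$ represent the positive pairs at $z_0$. A simple zero has $b_2\neq0$. Hence the complex solutions of $A(z_0,\omega)=0$ near $\omega_\nu$ form a holomorphic curve $\omega_\nu(t)$, where $t$ is the increment in the first coordinate.

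**Definition 4.** Define the real-linear map $\mathcal J_k:\mathbb R^m\to\mathbb C^{p(k+1)}$ by

$$\mathcal J_ke=\big(\partial_t^j\,e\cdot\hat\psi(\omega_\nu(t))|_{t=0}\big)_{1\le\nu\le p,\ 0\le j\le k}.$$

The *order* $\kappa$ is the least $k\ge0$ with $\ker\mathcal J_k=\mathbb RW^\circ(z_0)$. We put $\kappa=\infty$ if $p=0$ or if there is no such $k$.

Thus $\kappa$ counts the derivatives needed at the positive zeros to determine the filter up to scale. We use two conditions.

* **(A1)** For every $z\in[0,1]^2$ all zeros are simple, and at $z_0$ no bracket vanishes.
* **(A2)** Either (a) $\kappa<\infty$ and, if $\kappa\ge1$, $\mathcal J_{\kappa-1}$ is onto; or (b) $p=0$ and $D\theta(W^\circ(z_0))\neq0$.

**Example: Haar MA fields.** Let $\psi$ consist of the finest scale Haar father, horizontal, vertical and diagonal filters. In this example and the next, $\omega_1,\omega_2$ denote the coordinates of $\omega$. With $t_i=\tan(\omega_i/2)$,

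$$A_W=2\mathrm e^{i(\omega_1+\omega_2)/2}\cos\tfrac{\omega_1}2\cos\tfrac{\omega_2}2\,\{W_1-W_4t_1t_2-i(W_2t_2+W_3t_1)\}.\tag{2}$$

If $W_1W_2W_3W_4<0$, there is exactly one pair of zeros. It is simple, and $x=\mathrm e^{i\omega_1}$ is not real there.

Suppose that the pair is positive. Write $A=l_0(x)+l_1(x)\mathrm e^{i\omega_2}$ with $l_0,l_1$ linear. By simplicity they are not proportional. On the zero curve, the map $e\mapsto l_1\,e\cdot\hat\psi$ is therefore onto the real quadratics in $x$, with kernel $\mathbb RW^\circ(z_0)$. At a non-real point, a non-zero real quadratic can take any value, including zero, but cannot vanish twice. Hence $\kappa=1$ and (A2a) holds.

**Example: every order occurs.** Take unit masses at $(0,0)$, $(1,0)$ and $(0,1)$, with reference amplitudes $(1-s_1-s_2,s_1,s_2)$, where $s_i=0.3+z_i/20$. These amplitudes are the sides of a triangle, which gives one pair of simple zeros, with $B=1/20$. Adjoin unit masses at $(2,0),\dots,(n,0)$ with reference amplitude zero. On the zero curve, $e\cdot\hat\psi$ ranges over the real polynomials of degree at most $n$ in $\mathrm e^{i\omega_1}$. Hermite interpolation at two conjugate points gives $\kappa=\lfloor n/2\rfloor$ and (A2a), for each $n\ge1$.

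### 2.4 The minimax rate

**Theorem 1.** *Let $\alpha>1$ and assume (A1) and (A2). For all sufficiently small $r_0>0$,*

$$R_N=N^{-\rho+o(1)},\qquad \rho=\frac{\alpha}{\alpha+1}\max\Big\{1,\frac{\alpha+1-\kappa}{2}\Big\}.$$

*Proof:* Combine Theorems 2 and 3 below.

Pooling therefore has the optimal exponent exactly when $\alpha\le\kappa+1$. If $\kappa=0$ then $\rho=\alpha/2$, which exceeds the parametric exponent $1$ as soon as $\alpha>2$.

## 3 Estimating the local autocorrelation

Fix a small $\varepsilon\in(0,1/8]$. We write $x\lessapprox y$, or $x=\tilde O(y)$, if $|x|\le C_\varepsilon N^{C\varepsilon}y$ with $C$ independent of $\varepsilon$. An event has *overwhelming probability* if it fails with probability $O(N^{-M})$ for every $M$. All bounds are for large $N$ and are uniform over $\mathcal W$. Put $\sigma=h^{\alpha/2}$.

For a test image $v:\mathcal R\to\mathbb C$, extended by zero, define

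$$\Psi v(u)=\sum_k\psi(k)v(u+k),\qquad L_Wv(u)=W(hu)\cdot\Psi v(u).$$

Then $v\cdot X=(L_Wv)\cdot\xi$. An approximate linear relation is thus a test image for which the $\ell^2$ norm $\|L_Wv\|$ is small.

### 3.1 Wave packets

In Sections 3.1–3.3 we assume (A1). Until Theorem 2 we also assume that $\kappa<\infty$, and we put $q=\lceil\alpha\rceil+\kappa$ and $\delta=\sigma h^{-\kappa/2}$.

Let $\mathcal P$ be a small closed ball of $\mathbb R^m$-valued polynomials of degree at most $d$, centred at the Taylor polynomial of $W^\circ$ at $z_0$. Choose $r_0$ so that $\mathcal P$ contains the Taylor polynomials of every $W\in\mathcal W$ at points near $z_0$. For $P\in\mathcal P$ and a centre $x$ near $z_0$, each positive zero continues to a positive zero $\omega_\nu=\omega_\nu(x,P)$ of $A_P$. Write $y=(hu-x)/\sqrt h$.

**Proposition 1.** *For each such $P$ and $x$, and for $1\le\nu\le p$ and $0\le j\le\kappa$, there are a test image $v_{\nu j}$ supported in $|y|\le N^\varepsilon$ and a $\mathbb C^m$-valued function $F_{\nu j}(z;x)$ with the following properties, uniformly in $P$, $x$ and $N$.*

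*(a) We have $|v_{\nu j}(u)|\le C\sqrt h\,\mathrm e^{-c|y|^2}$. On $|y|\le1$, $v_{\nu j}(u)=\sqrt h\,\mathrm e^{i\omega_\nu\cdot u}G_{\nu j}(y)$, where $G_{\nu j}$ and $1/G_{\nu j}$ are bounded with all derivatives.*

*(b) The function $F_{\nu j}$ is bounded with all derivatives for $(z,x)$ near $(z_0,z_0)$, and*

$$\|\Psi v_{\nu j}-v_{\nu j}F_{\nu j}(h\,\cdot\,;x)\|=O(h^q),\quad P(z)\cdot F_{\nu j}(z;x)=O(h^q),\quad F_{\nu0}(x;x)=\hat\psi(\omega_\nu)+O(h).$$

*(c) For every bounded real vector $n\perp P(x)$ there are complex numbers $\mu_{\nu j}=O(h^{-\kappa/2})$ such that $H(z)=\operatorname{Re}\sum\mu_{\nu j}F_{\nu j}(z;x)$ is bounded with all derivatives, and $H(x)=n+O(\sigma)$.*

*Proof:* See Appendix A.2.

By (b), the packets give almost exact relations for the field with amplitude $P$. By (c), they detect every departure from $P$ other than a change of scale.

### 3.2 A pilot estimator

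Fix $x_0$ near $z_0$, and let $\mathcal B$ be the square $|x-x_0|_\infty\le4\sqrt hN^{2\varepsilon}$. Its *test centres* are the points $x_0+4\sqrt hN^\varepsilon i$, with $i\in\mathbb Z^2$ and $0<|i|_\infty\le N^\varepsilon$. The point $x_0$ itself is held out.

**Definition 5.** The *pilot* $\hat P$ minimizes $S(P)=\max|v_{\nu j}\cdot X|$ over an $h^q$-net of $\mathcal P$ of polynomial size. The maximum is over the packets of $P$ at all test centres.

**Proposition 2.** *Write $W(z)=s(z)\hat P(z)+e(z)$ with $e(z)\perp\hat P(z)$. With overwhelming probability, for all $z\in\mathcal B$,*

$$|e(z)|\lessapprox\delta,\qquad |e(z)\cdot\hat\psi(\omega_\nu)|\lessapprox\sigma+\delta\sqrt h,\qquad\|L_Wv_{\nu j}\|\lessapprox\sigma,\tag{3}$$

*where the zeros and packets are those of $\hat P$ at $x_0$.*

*Proof:* See Appendix A.3.

The function $s$ is Lipschitz, and it takes values in $[1/2,2]$ because $\mathcal P$ is small.

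### 3.3 Bias correction

When $\kappa=0$, the pilot already has the optimal exponent. Otherwise we remove its bias using the held-out pixels, and then smooth. The device is a split-sample one-step correction, as in Bickel (1982).

Fix a real $\chi\in C_c^\infty(\{|y|<1\})$ with integral one and vanishing moments of orders $1,\dots,d$. Take the packets of $\hat P$ at $x_0$, and let $a,b$ be the gradients of $A_{\hat P}$ at $(x_0,\omega_\nu)$. Lemma 1 in the Appendix provides Schwartz functions $\Gamma_{\nu j}$ with

$$(a\cdot y-ib\cdot\nabla)\Gamma_{\nu j}=\chi/\overline{G_{\nu j}}.$$

Let $g_{\nu j}(u)=\mathrm e^{i\omega_\nu\cdot u}\Gamma_{\nu j}(y)$ for $|y|\le N^\varepsilon$, and zero otherwise. Let $\hat s^2$ be the average of $X_r^2$ over $|hr-x_0|\le\sqrt h$, divided by $C(\hat P(x_0),0)$ and truncated to $[1/4,4]$.

**Definition 6.** For each coordinate of $\theta$, take $\mu_{\nu j}$ from Proposition 1(c) with $n=\nabla\theta(\hat P(x_0))$. This vector is orthogonal to $\hat P(x_0)$ by scale invariance. The *corrected estimate* is

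$$\tilde\theta(x_0)=\theta(\hat P(x_0))+U/\hat s^2,\qquad U=\operatorname{Re}\sum_{\nu,j}\mu_{\nu j}\,(v_{\nu j}\cdot X)\,\overline{(g_{\nu j}\cdot X)}.$$

**Proposition 3.** *If $1\le\kappa<\alpha-1$, then $\tilde\theta(x_0)-\theta(W(x_0))$ has mean $\tilde O(\delta\sqrt h)$ and second moment $\tilde O(\delta^2)$.*

*Proof:* See Appendix A.4.

Smoothing these estimates over disjoint squares gives the upper bound. Condition (A2) is not needed for it.

**Theorem 2.** *If $\alpha>1$, (A1) holds and $r_0$ is sufficiently small, then $R_N\le N^{-\rho+o(1)}$, whether or not $\kappa$ is finite.*

*Proof:* See Appendix A.5.

## 4 Limits to estimation

Two fixed amplitudes can be very easy to tell apart, because each imposes its own relations on the image. We therefore compare two priors. Each contains a fine random perturbation that masks the relations, and the two differ by a bump in the least visible direction.

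In this section and its proofs, test images are real and $L=L_{W^\circ}$. In case (A2b), the symbol $\kappa$ stands for $\lceil\alpha\rceil$, which leaves $\rho$ unchanged.

**Proposition 4.** *Assume (A1) and (A2). On a fixed neighbourhood of $z_0$ there are $\mathbb R^m$-valued functions $e=e_N$, uniformly bounded with all derivatives, such that $e(z_0)\to e_*$ with $D\theta(W^\circ(z_0))e_*\neq0$, and*

$$|e(hu)\cdot\Psi v(u)|\lessapprox\|Lv\|+h^{(\kappa+1)/2}\|v\|$$

*for all test images $v$ and all $hu$ in that neighbourhood.*

*Proof:* See Appendix A.6.

Choose $\varphi\in C_c^\infty((-1,1)^2)$ with $\varphi(0)=1$ and $\sum_{i\in\mathbb Z^2}\varphi(\cdot-i)^2=1$. Put

$$\Delta=\sqrt hN^{-\varepsilon},\qquad\varphi_i(z)=\varphi\{(z-z_0)/\Delta-i\},\qquad\sigma_1=\Delta^\alpha N^{-\varepsilon}.$$

Let $\mathcal I$ contain those $i\neq0$ for which $\varphi_i(hu)\neq0$ at some site $u$ that contributes to (1). For $\zeta_i\in\mathbb R^m$, define

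$$W_\zeta=\sigma_1\sum_{i\in\mathcal I}\zeta_i\varphi_i,\qquad K_\xi v=\Big(\sum_u\varphi_i(hu)\,\xi_u\,\Psi v(u)\Big)_{i\in\mathcal I}.$$

Then $W_\zeta(z_0)=0$, and adding $W_\zeta$ to the amplitude adds $\sigma_1K_\xi^T\zeta$ to the image. The next result says that this perturbation disturbs every approximate relation.

**Proposition 5.** *Under (A1), with overwhelming probability, every test image satisfies*

$$h^{-1}\|Lv\|^2+\|K_\xi v\|^2\ge c\|v\|^2.\tag{4}$$

*Proof:* See Appendix A.7.

We compare the priors by Gaussian integration by parts, a tool used for statistical information by Gobet (2001).

**Theorem 3.** *If $\alpha>1$ and (A1) and (A2) hold, then $R_N\ge N^{-\rho-o(1)}$ for every $r_0>0$.*

*Proof:* See Appendix A.8.

## 5 Moving average fields and texture analysis

**Corollary 1.** *For the four Haar filters, let $\mathcal W^\pm$ be sufficiently small $\alpha$-Hölder balls of equal radius, $\alpha>1$, about the amplitudes $W^\pm=(-1-z_1,\pm1,\pm1,1)$, cut off smoothly away from the unit square. Changing the signs of the horizontal and vertical amplitudes maps $\mathcal W^+$ onto $\mathcal W^-$. It preserves the squared amplitudes, the local spectrum and the local covariance. The minimax exponents are nevertheless*

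$$\rho^+=\frac{\alpha}{\alpha+1}\max\Big\{1,\frac\alpha2\Big\},\qquad\rho^-=\frac{\alpha}{\alpha+1}.$$

*Proof:* The sign change conjugates the expression in braces in (2). It therefore preserves $|A_W|$ and reverses the bracket. Multiplying $A$ by a non-vanishing factor multiplies $B$ by the squared modulus of that factor. So for $W^+$ the bracket has the sign of $\operatorname{Im}\{(-t_2-i)(-1)\}=1$, and Section 2.3 gives $\kappa=1$ and (A2a). Proposition 4 then shows that $D\theta\neq0$ at $W^+(z_0)$, and hence also at $W^-(z_0)$. Thus $W^-$ satisfies (A2b), and Theorem 1 applies to both classes. ∎

For $\alpha=4$, for example, the two rates are $N^{-8/5+o(1)}$ and $N^{-4/5+o(1)}$.

This bears on the choice of texture measure. Periodograms record where an image has power. The optimal procedure here searches for localized patterns in which the image has almost none.

The gain concerns the shape of the filter and not its scale. Multiplying $W$ by a scalar function only changes the variances of the innovations. So, even if the rescaled innovations were observed, estimating the local variance would be an ordinary nonparametric problem. The same reasoning applies to an LS2W field with finitely many scales and non-vanishing amplitudes, since it is a known function of independent variables with unknown variances.

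## 6 Conclusions and further work

Under (A1) and (A2), we have found the minimax exponent for the local autocorrelation of a Gaussian MA field in two dimensions. It can be arbitrarily large, and it depends on a feature of the transfer function that the local spectrum does not record. A two-dimensional Fourier theory that admits non-invertible filters must therefore take account of phase.

Several limitations remain. We have not determined the factor $N^{o(1)}$. The estimator uses $\alpha$ and the reference amplitude, and its exhaustive search is not meant as a practical algorithm. Theorem 1 does not cover non-simple zeros, failures of the rank condition, or vanishing brackets, which include the zeros of stationary fields.

Finally, the absence of noise matters. White noise of fixed variance bounds the covariance matrix from below and destroys the relations. The transition as the noise level tends to zero is a natural next problem.

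## Appendix: Proofs

### A.1 A model operator

**Lemma 1.** *Let $a,b\in\mathbb C^2$, with $\operatorname{Re}b,\operatorname{Im}b$ independent and $B=\operatorname{Im}(b\cdot\bar a)>0$. Put $\lambda=B/|b|^2$.*

*(i) There is a real symmetric matrix $R$, real-analytic in $(a,b)$, with $a+(R+i\lambda I)b=0$.*

*(ii) The operator $a\cdot y-ib\cdot\nabla$ has a right inverse that is continuous on Schwartz space, locally uniformly in $(a,b)$.*

*Proof.* The equation $Rb=-a-i\lambda b$ determines a real matrix $R$. It satisfies $\operatorname{Im}(\bar b\cdot Rb)=B-\lambda|b|^2=0$, which says that $R$ is symmetric.

Conjugation by $\exp(iy\cdot Ry/2)$ turns the operator into $\mathcal A=-ib\cdot(\nabla+\lambda y)$, and $\mathcal A\mathcal A^*=\mathcal A^*\mathcal A+2B$. Let $\mathcal H_n$ be the span of the Hermite functions of $\sqrt\lambda\,y$ of total degree $n$. Then $\mathcal A$ lowers the degree by one, and $\mathcal A^*$ raises it by one. So $\mathcal A^*(\mathcal A\mathcal A^*)^{-1}$ maps $\mathcal H_n$ to $\mathcal H_{n+1}$ with norm at most $(2B)^{-1/2}$. Schwartz functions are characterized by rapid decay of their Hermite coefficients, and (ii) follows. ∎

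### A.2 Proof of Proposition 1

Let $M=R+i\lambda I$ come from Lemma 1, applied to $A_P$ at $(x,\omega_\nu)$. Since $b_2\neq0$, the Cauchy–Kovalevskaya theorem solves

$$A_P(z,\nabla\phi)=0,\qquad\phi(z_1,x_2)=(\omega_{\nu,1}+t)(z_1-x_1)+\tfrac12M_{11}(z_1-x_1)^2,$$

with $\nabla\phi(x)=\omega_\nu(t)$, the zero curve of $A_P(x,\cdot)$. The solution is analytic in $(z,t,x,P)$ on a fixed neighbourhood. At $t=0$, differentiating the equation gives $a+\phi''(x)b=0$. Together with $\phi''_{11}(x)=M_{11}$ and $b_2\neq0$, this forces $\phi''(x)=M$.

For analytic $f$, the expression

$$\sum_kP(z)\cdot\psi(k)\,\mathrm e^{i\{\phi(z+hk)-\phi(z)\}/h}f(z+hk)\tag{5}$$

is analytic at $h=0$, and its constant term vanishes. The coefficient of $h$ is $-i\nabla_\omega A_P(z,\nabla\phi)\cdot\nabla f$ plus a multiple of $f$. The line $z_2=x_2$ is non-characteristic for this operator. We may therefore solve successively for analytic $f_0,\dots,f_q$, with data $1,0,\dots,0$ on that line, so that $f=\sum h^nf_n$ makes (5) of order $h^q$. Put

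$$F_\nu(z,t)=\sum_k\psi(k)\,\mathrm e^{i\{\phi(z+hk)-\phi(z)\}/h}f(z+hk)/f(z).$$

This is smooth in all variables up to $h=0$, where $F_\nu(x,t)=\hat\psi(\omega_\nu(t))$.

Now set $t=j\sqrt h$. Define $F_{\nu j}=F_\nu(\cdot,t)$, and $v_{\nu j}(u)=\sqrt h\,\mathrm e^{i\phi(hu)/h}f(hu)$ on $|y|\le N^\varepsilon$. Taylor's formula gives

$$\frac{\phi(hu)}h=\omega_\nu\cdot\Big(u-\frac xh\Big)+\frac{\omega_\nu(t)-\omega_\nu}{\sqrt h}\cdot y+\frac12y\cdot My+O\{\sqrt h(1+|y|)^3\}.$$

The coefficient of $y$ is bounded, $\operatorname{Im}M=\lambda I$, and the remainder has bounded derivatives on $|y|\le1$. This proves (a). The identity $\Psi v_{\nu j}=v_{\nu j}F_{\nu j}$ is exact except near $|y|=N^\varepsilon$, where both sides are $O\{\exp(-cN^{2\varepsilon})\}$. This proves (b).

For (c), let $D_{\nu j}$ be $h^{-j/2}$ times the $j$th forward difference of $F_{\nu0},\dots,F_{\nu j}$. It is an average of $\partial_t^jF_\nu$, so it is bounded with all derivatives. The map $e\mapsto(e\cdot D_{\nu j}(x))_{\nu,j}$ is close to $\mathcal J_\kappa$, and hence is uniformly injective on $P(x)^\perp$. Consequently

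$$n\cdot e=\operatorname{Re}\sum\lambda_{\nu j}\,e\cdot D_{\nu j}(x)\qquad\text{for } e\perp P(x),$$

with bounded coefficients $\lambda_{\nu j}$. Expanding the differences gives the $\mu_{\nu j}$. In the remaining direction, $H(x)\cdot P(x)=O(h^{q-\kappa/2})=O(\sigma)$ by (b). ∎

### A.3 Proof of Proposition 2

Let $Q$ be the Taylor polynomial of $W$ at $x_0$, and put $\sigma'=\sigma N^{2\alpha\varepsilon}$. Then $|W-Q|\le C\sigma'$ at all sites involved. For the net point nearest to $Q$, Proposition 1(b) gives $\|L_Wv_{\nu j}\|\le C\sigma'$ at every centre. Hence $S(\hat P)\le N^\varepsilon\sigma'$ with overwhelming probability.

For any $P\in\mathcal P$, define

$$\Lambda(P)=\max_{\nu,j}\sup\{|Q(z)\cdot F_{\nu j}(z;x)|:x\in\mathcal B,\ |z-x|\le\sqrt h\}.$$

Put $z=x+\sqrt h\,y$. For $x\in\mathcal B$ and $|y|\le N^\varepsilon$, both $x$ and $z$ are within $O(h^{1/4})$ of $x_0$. By Taylor's formula, $Q(z)\cdot F_{\nu j}(z;x)$ is then within $O(h^q)$ of a polynomial $\Pi_{\nu j}(x,y)$ of degree at most $4q$.

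Suppose that $\Lambda(P)\ge N^{2\varepsilon}\sigma'$. By equivalence of norms, the polynomial

$$x\mapsto\sum_{\nu,j}\int_{|y|\le1}|\Pi_{\nu j}(x,y)|^2dy$$

has supremum at least $c\Lambda(P)^2$ on $\mathcal B$. Its degree is bounded, so it exceeds half its supremum on a subsquare that occupies a fixed fraction of $\mathcal B$. That subsquare contains at least $cN^{2\varepsilon}$ test centres. Riemann sums of mesh $\sqrt h$ are comparable to these integrals. So Proposition 1(a,b) gives, at each of these centres,

$$\max_{\nu,j}\|L_Wv_{\nu j}\|\ge c\Lambda(P)-C\sigma'\ge c'N^{2\varepsilon}\sigma'.$$

At each such centre, the probability that all the Gaussian statistics $|v_{\nu j}\cdot X|$ are at most $N^\varepsilon\sigma'$ is below $1/2$. Different centres use disjoint innovations. Hence

$$\Pr\{S(P)\le N^\varepsilon\sigma'\}\le2^{-cN^{2\varepsilon}}.$$

A union bound over the net gives $\Lambda(\hat P)\lessapprox\sigma$ with overwhelming probability.

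On this event, $|W(z)\cdot F_{\nu j}(z;z)|\lessapprox\sigma$ on $\mathcal B$. Proposition 1(c), with $x=z$ and $n=e(z)/|e(z)|$, gives the first bound in (3). The second follows from Proposition 1(b), since $F_{\nu0}(z;z)=\hat\psi\{\omega_\nu(x_0,\hat P)\}+\tilde O(\sqrt h)$. Finally, $|\Pi_{\nu j}(x_0,y)|\lessapprox\sigma(1+|y|)^{4q}$, and the Gaussian decay of the packets gives the third. ∎

### A.4 Proof of Proposition 3

We first record a smoothing identity. Let $f$ be bounded in $C^\alpha$ near $x$. Let $z$ range over a square lattice of mesh $\Delta'\ge h$, and let $\ell/\Delta'$ be at least a positive power of $N$. Taylor's formula and Poisson summation give

$$(\Delta'/\ell)^2\sum_z\chi\{(z-x)/\ell\}f(z)=f(x)+O(\ell^\alpha).\tag{6}$$

The hypothesis gives $\delta\le\sqrt h$ and $\sigma\le\delta\sqrt h\le h$. The pilot is independent of the innovations that enter the statistics centred at $x_0$. Condition on $\hat P=P$. Values of $P$ that violate (3) contribute negligibly, since all conditional moments are polynomially bounded. So assume (3), and put $s_0=s(x_0)$.

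Define $v^*_{\nu j}$, supported in $|y|\le1$, by $v_{\nu j}\overline{v^*_{\nu j}}=h\chi(y)$. Then $v^*_{\nu j}=\sqrt h\,\mathrm e^{i\omega_\nu\cdot u}\chi/\overline{G_{\nu j}}$, which has bounded norm. Taylor's formula gives

$$\Psi g_{\nu j}=\mathrm e^{i\omega_\nu\cdot u}\big\{\Gamma_{\nu j}\,\hat\psi(\omega_\nu)-i\sqrt h\,(\nabla\Gamma_{\nu j}\cdot\nabla_\omega)\hat\psi(\omega_\nu)\big\}+O\{h(1+|y|)^{-2}\},$$

the truncation error being negligible. We also have $A_P(hu,\omega_\nu)=\sqrt h\,a\cdot y+O(h|y|^2)$. The equation for $\Gamma_{\nu j}$ therefore yields

$$P\cdot\Psi g_{\nu j}=v^*_{\nu j}+O\{h(1+|y|)^{-2}\}.$$

By (3), $e\cdot\Psi g_{\nu j}=\tilde O\{h(1+|y|)^{-2}\}$. The sequence $(1+|y|)^{-2}$ has norm $O(h^{-1/2})$, and $s$ is Lipschitz. Hence

$$\|L_Wg_{\nu j}-s_0v^*_{\nu j}\|\lessapprox\sqrt h.\tag{7}$$

It follows from (3) and (7) that $\mathbb EU^2\lessapprox h^{-\kappa}\sigma^2=\delta^2$, and that

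$$\begin{aligned}\mathbb EU&=\operatorname{Re}\sum_{\nu,j}\mu_{\nu j}\,(L_Wv_{\nu j})\cdot\overline{L_Wg_{\nu j}}\\&=s_0\sum_uh\chi(y)\,H(hu)\cdot W(hu)+\tilde O(\delta\sqrt h)\\&=s_0\,n\cdot e(x_0)+\tilde O(\delta\sqrt h).\end{aligned}$$

The last step uses (6) with $\Delta'=h$ and $\ell=\sqrt h$, and Proposition 1(c). On the other hand, scale invariance gives

$$\theta(W(x_0))=\theta(P(x_0))+n\cdot e(x_0)/s_0+\tilde O(\delta^2).$$

This proves the proposition with $s_0^2$ in place of $\hat s^2$.

The average that defines $\hat s^2$ has of order $N$ terms, and they are finitely dependent. Its mean is $s_0^2C(P(x_0),0)+\tilde O(\sqrt h)$. So $\hat s^{-2}-s_0^{-2}$ is bounded and has root mean square $\tilde O(\sqrt h)$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.5 Proof of Theorem 2

Suppose first that $\alpha\le\kappa+1$. The products $X_rX_{r+\tau}$ are finitely dependent, with means $C(W(hr),\tau)+O(h)$. Smoothing them as in (6) gives error $O(\ell^\alpha+h+h/\ell)$. Take $\ell=h^{1/(\alpha+1)}$ and form ratios, truncating the denominator from below.

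If $\kappa=0$, use $\theta(\hat P(z_0))$ with $x_0=z_0$. By Proposition 2, its risk is $\tilde O(\sigma)=\tilde O(N^{-\rho})$.

In the remaining case, put $\Delta'=11\sqrt hN^{2\varepsilon}$ and $\ell=(\delta\sqrt h)^{1/(\alpha+1)}$. For small $\varepsilon$, the ratio $\ell/\Delta'$ is at least a positive power of $N$. The estimates $\tilde\theta(x_0)$, for $x_0\in z_0+\Delta'\mathbb Z^2$, use disjoint innovations and so are independent. Smooth them as in (6). By Proposition 3, the risk is

$$\tilde O(\ell^\alpha+\delta\sqrt h+\delta\Delta'/\ell)=\tilde O(\ell^\alpha)=\tilde O(N^{-\rho}).$$

Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### A.6 Proof of Proposition 4

Fix $z=hu$, and define

$$\mathcal T\gamma(n)=\sum_kW^\circ\{z+h(n-k)\}\cdot\psi(k)\,\gamma(n-k).$$

Then $\sum_n\mathcal T\gamma(n)v(u+n)=\sum_n\gamma(n)Lv(u+n)$. Call a sequence *removable* if it equals $\mathcal T\gamma+\gamma'$, with $\|\gamma\|\lessapprox1$ and $\|\gamma'\|\lessapprox h^{(\kappa+1)/2}$. It suffices to make $e(z)\cdot\psi$ removable, uniformly in $z$.

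Identify a sequence with its Fourier series $\sum\gamma(n)\mathrm e^{in\cdot\omega}$. Taylor's formula for $W^\circ$ gives, in $L^2$,

$$\mathcal T\gamma=\sum_{|\beta|<M}\frac{h^{|\beta|}}{\beta!}\,\partial_z^\beta A\;(-i\partial_\omega)^\beta\gamma+O(h^M\|\gamma\|_{H^M}).\tag{8}$$

*Step 1: the direction.* In case (A2b), take any $e_*$ with $D\theta\,e_*\neq0$.

In case (A2a), take $e_*\notin\mathbb RW^\circ(z_0)$, lying in $\ker\mathcal J_{\kappa-1}$ if $\kappa\ge1$. Such a vector exists by the minimality of $\kappa$, or, if $\kappa=0$, because $\hat\psi(\omega_1)\neq0$. Suppose that $D\theta\,e_*=0$, and put $f=e_*\cdot\hat\psi$. Then $2\operatorname{Re}(\bar Af)=c|A|^2$ for some real $c$. By analytic continuation,

$$A(-\omega)f(\omega)+A(\omega)f(-\omega)=cA(\omega)A(-\omega)$$

for complex $\omega$. At $\omega_\nu$, the gradient of $A(-\omega)$ is $\bar b$, which is not parallel to $b$. So $A(-\omega_\nu(t))$ is not identically zero, and $f$ must vanish on each curve $\omega_\nu(t)$. This puts $e_*$ in $\ker\mathcal J_\kappa$, a contradiction.

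*Step 2: corrections at the positive zeros.* We choose $e$ so that, modulo removable terms, $e\cdot\hat\psi$ is a function $f$ that is bounded with all derivatives and vanishes to order $\kappa$ at the positive zeros. If $p=0$ or $\kappa=0$, take $e=e_*$.

Otherwise, the map $\mathcal J_{\kappa-1}$ formed at $z$ remains onto for $z$ near $z_0$, and has a smooth right inverse. Extend $e_*$ to a smooth section $e_0(z)$ of its kernel. We seek $e=\sum_{n\le\kappa}h^ne_n$ and $\gamma=\sum_{n\le\kappa}h^n\gamma_n$. By (8), the coefficient of $h^n$ in $e\cdot\hat\psi-\mathcal T\gamma$ is

$$e_n\cdot\hat\psi-f_n-A\gamma_n,$$

where $f_0=0$ and $f_n$ depends only on the earlier $\gamma$'s. Inductively, $f_n$ has real Fourier coefficients and is holomorphic near each $\omega_\nu$.

For $n\ge1$, use the right inverse to choose a real $e_n(z)$ such that $e_n\cdot\hat\psi-f_n=O(t^\kappa)$ on every curve $\omega_\nu(t)$. For $n=0$ this already holds. Since $(t,A)$ are holomorphic coordinates near $\omega_\nu$, we can write this function locally as $A\gamma_n+O(t^\kappa)$, with $\gamma_n$ holomorphic in $\omega$ and smooth in $z$. Cut $\gamma_n$ off smoothly, and extend it by $\gamma_n(-\omega)=\overline{\gamma_n(\omega)}$. This completes the induction. The remaining error $O(h^{\kappa+1})$ is removable.

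Now let $\mathfrak d(\omega)$ be the distance to the zeros at $z$, or $1$ if there are none. Split $f$ smoothly at distance $\lambda=\sqrt hN^\varepsilon$ from the zeros. The pieces at positive zeros have norm $O(\lambda^{\kappa+1})$, so they are removable.

*Step 3: away from the zeros.* The outer piece $f$ is supported in $\mathfrak d\ge\lambda$, and satisfies $|\partial^\beta f|\le C_\beta\mathfrak d^{-|\beta|}$. Put $\gamma=f/A$. Since $|A|\ge c\,\mathfrak d$, we have $|\partial^\beta\gamma|\le C_\beta\mathfrak d^{-1-|\beta|}$ and $\|\gamma\|^2=O(\log N)$.

Apply (8) with $M=\kappa+2$. Up to an error $O(h^{(\kappa+1)/2})$, the difference $f-\mathcal T\gamma$ is $h\lambda^{-2}=N^{-2\varepsilon}$ times a function with the same properties as $f$. After $O(1/\varepsilon)$ repetitions, the remainder is removable.

*Step 4: the negative zeros.* The piece at a negative zero $\omega_*$ is a sequence $h\,\mathrm e^{-in\cdot\omega_*}\Phi(\sqrt h\,n)$, where each Schwartz seminorm of $\Phi$ is $\tilde O(1)$. Lemma 1, applied to $(a,-b)$, solves $(a\cdot y+ib\cdot\nabla)\Gamma=\Phi$. Put $\gamma(n)=\sqrt h\,\mathrm e^{-in\cdot\omega_*}\Gamma(\sqrt h\,n)$, so that $\|\gamma\|\lessapprox1$. With $y=\sqrt h\,n$,

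$$\begin{aligned}\mathcal T\gamma(n)&=\sqrt h\,\mathrm e^{-in\cdot\omega_*}\sum_kW^\circ(z+\sqrt h\,y-hk)\cdot\psi(k)\,\mathrm e^{ik\cdot\omega_*}\Gamma(y-\sqrt h\,k)\\&=h\,\mathrm e^{-in\cdot\omega_*}\{\Phi(y)+\sqrt h\,\Phi_1(y)\}.\end{aligned}$$

By Taylor's formula, the seminorms of $\Phi_1$ are again $\tilde O(1)$. The original piece has norm $\tilde O(\sqrt h)$, so $\kappa$ repetitions leave a remainder of norm $\tilde O(h^{(\kappa+1)/2})$. ∎

### A.7 Proof of Proposition 5

We first show that

$$|v(u)|^2\le C\log N\,(\|Lv\|^2+h\|v\|^2).\tag{9}$$

For $u\in\mathcal R$, multiply $v$ by a cutoff that equals one at $u$, has radius $\sqrt N$ and has Lipschitz constant $\sqrt h$. Call the result $v'$. The operator with amplitude frozen at $W^\circ(hu)$ maps $v'$ to a sequence of norm at most $\|Lv\|+C\sqrt h\|v\|$. By (A1) and compactness,

$$\int\{|A(z,\omega)|^2+h\}^{-1}d\omega\le C\log N$$

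uniformly in $z\in[0,1]^2$. Fourier inversion for $v'(u)$ and the Cauchy–Schwarz inequality now give (9).

Put $\Omega=h^{-1}L^TL+\Psi^T\Psi$. Then $\Omega\succeq cI$, because $\hat\psi$ does not vanish. Let $\psi_{\eta u}\in\mathbb R^{\mathcal R}$ represent the functional $v\mapsto(\Psi v)_\eta(u)$. By (9), $|\Omega^{-1/2}\psi_{\eta u}|^2\le Ch\log N$. Each $\varphi_i$ covers $O(N^{1-2\varepsilon})$ sites. So the Gaussian vector

$$k_{i\eta}=\Omega^{-1/2}\sum_u\varphi_i(hu)\,\xi_u\,\psi_{\eta u}$$

has covariance matrix $S_{i\eta}$ with trace at most $T=CN^{-2\varepsilon}\log N$. Including $i=0$ in the sum, we have

$$h^{-1}\Omega^{-1/2}L^TL\,\Omega^{-1/2}+\sum_{i,\eta}S_{i\eta}=I.\tag{10}$$

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent, centred, symmetric $n\times n$ matrices $Y_i\preceq TI$ with $\|\sum\mathbb EY_i^2\|\le T'$, it states that

$$\Pr\Big\{\lambda_{\max}\Big(\sum Y_i\Big)\ge t\Big\}\le n\exp\Big\{-\frac{t^2/2}{T'+Tt/3}\Big\}.$$

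Split the pairs $(i,\eta)$ into $4m$ classes, according to $\eta$ and the parities of $i$. Within each class the vectors $k_{i\eta}$ are independent. Take $Y=S-kk^T$. Then $\mathbb EY^2\preceq(\operatorname{tr}S)S+2S^2\preceq3TS$, so by (10) we may take $T'=3T$. With $t=1/(16m)$, we obtain

$$\sum_{i\in\mathcal I,\eta}k_{i\eta}k_{i\eta}^T\succeq\sum_{i\in\mathcal I,\eta}S_{i\eta}-\tfrac14I$$

with overwhelming probability. The omitted terms with $i=0$ have norm $o(1)$. Hence (10) gives $h^{-1}L^TL+K_\xi^TK_\xi\succeq\Omega/2$. ∎

### A.8 Proof of Theorem 3

*The priors.* Fix $\varepsilon_1>0$, and take $\varepsilon$ much smaller. With $\ell=N^{-\rho/\alpha}$ and $e$ from Proposition 4, put

$$E(z)=N^{-\varepsilon_1}\ell^\alpha\varphi\{(z-z_0)/\ell\}\,e(z),\qquad W^s=W^\circ+sE+W_\zeta\quad(0\le s\le1),$$

where the $\zeta_i$ are independent standard Gaussian vectors, independent of $\xi$. With overwhelming probability, $W^s\in\mathcal W$. The values $\theta(W^0(z_0))$ and $\theta(W^1(z_0))$ are non-random, and they differ by at least $cN^{-\rho-\varepsilon_1}$. By the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4), it suffices to show that the total variation distance between the two marginal laws of the image tends to zero.

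Let $\Sigma=L^TL+\sigma^2I$, and let $\Upsilon=\|L_E\Sigma^{-1/2}\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. Applying Proposition 4 to each of the $O(\ell^2/h^2)$ non-zero rows gives

$$\Upsilon^2\lessapprox N^{-2\varepsilon_1}\ell^{2\alpha+2}\,(h^{-2}+h^{\kappa-1-\alpha})\le2N^{-2\varepsilon_1}.\tag{11}$$

*The Jacobian.* The image is $X^s=L_{W^s}^T\xi$, a polynomial in the finite-dimensional standard Gaussian vector $Z=(\xi,\zeta)$. Its Jacobian is $J=(L_{W^s}^T,\ \sigma_1K_\xi^T)$. Put $\mathcal M=JJ^T$.

Let $\mathcal G$ be the set on which (4) holds and $|Z|_\infty\le N^{\varepsilon/2}$. It has overwhelming probability. Put $\pi(Z)=\{1-N\operatorname{dist}(Z,\mathcal G)\}_+$. Since $K_\xi$ is linear in $\xi$ and $\|K_\xi\|\le C|\xi|$, inequality (4) holds on the support of $\pi$ with a smaller constant. We work on this support.

Because $\alpha>1$, we have $\|L_{W^s}-L\|\le C(\ell^\alpha+\sigma)=o(\sqrt h)$ and $\sigma_1^2\le h$. Also

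$$\|Lv\|\le\|L_{W^s}v\|+\Upsilon\|\Sigma^{1/2}v\|+C\sigma\|v\|,$$

and $\Upsilon\to0$. These facts and (4) give, in turn,

$$\mathcal M\succeq c\sigma_1^2I,\qquad\Sigma\preceq C(\sigma/\sigma_1)^2\mathcal M,\qquad\text{where }\sigma/\sigma_1\lessapprox1.\tag{12}$$

*A vector field that reproduces the bump.* Put

$$f=\partial_sX^s=L_E^T\xi,\qquad\mu=\mathcal M^{-1}f,\qquad V=J^T\mu=(V_\xi,V_\zeta).$$

Then $JV=f$. By (12), $\sigma_1|\mu|\le C|V|$ and

$$|V|^2=f^T\mathcal M^{-1}f\lessapprox|\Sigma^{-1/2}f|^2 .$$

The last quantity has expectation $\Upsilon^2$. Differentiating with respect to $Z$ gives

$$\mathrm dV=(I-J^T\mathcal M^{-1}J)(\mathrm dJ)^T\mu+J^T\mathcal M^{-1}\{\mathrm df-(\mathrm dJ)V\},$$

where $(\mathrm dJ)V=\sigma_1K_{V_\xi}^T\mathrm d\zeta+L^T_{W_{V_\zeta}}\mathrm d\xi$. The first factor is an orthogonal projection, and $J^T\mathcal M^{-1/2}$ is an isometry. We bound the four resulting terms in Frobenius norm.

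1. The map $(\mathrm dJ)^T\mu$ is the Hessian of $\mu\cdot X^s$ with $\mu$ held fixed. Its non-zero entries are $\sigma_1\varphi_i(hu)(\Psi\mu)_\eta(u)$. Its norm is at most $C\sigma_1|\mu|\le C|V|$.
2. By (12), $\|\mathcal M^{-1/2}L_E^T\|_F\lessapprox\Upsilon$.
3. We have $\|K_{V_\xi}\|_F^2\le C\sum_i\|\varphi_iV_\xi\|^2\le C|V|^2$. So $\|\sigma_1\mathcal M^{-1/2}K_{V_\xi}^T\|_F\le C|V|$.
4. By (9) and (12), $|\mathcal M^{-1/2}\psi_{\eta u}|^2\lessapprox h/\sigma^2$. Also $\sum_u|W_{V_\zeta}(hu)|^2\le C\sigma^2h^{-1}|V|^2$. So $\|\mathcal M^{-1/2}L^T_{W_{V_\zeta}}\|_F\lessapprox|V|$.

Thus $\|DV\|_F\lessapprox\Upsilon+|V|$. The field $Y=\pi V$ is Lipschitz with compact support. The gradient of $\pi$ is at most $N$, and it vanishes almost everywhere on $\mathcal G$, so its contribution is negligible. By (11),

$$\mathbb E|Y|^2+\mathbb E\|DY\|_F^2\lessapprox N^{-2\varepsilon_1}.\tag{13}$$

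*Integration by parts.* For any smooth function $G$ with $|G|\le1$, the identity $JV=f$ gives

$$\frac{\mathrm d}{\mathrm ds}\mathbb E\{\pi\,G(X^s)\}=\mathbb E\{Y\cdot\nabla_ZG(X^s)\}=\mathbb E\{G(X^s)(Z\cdot Y-\operatorname{div}Y)\}.$$

The Gaussian divergence inequality (Nualart, 2006, Section 1.3) states that

$$\mathbb E(Z\cdot Y-\operatorname{div}Y)^2\le\mathbb E|Y|^2+\mathbb E\|DY\|_F^2.$$

Integrating over $s$ and using (13), we obtain

$$|\mathbb EG(X^1)-\mathbb EG(X^0)|\le\tilde O(N^{-\varepsilon_1})+2\Pr(Z\notin\mathcal G)\longrightarrow0,$$

uniformly in $G$. Hence $R_N\ge cN^{-\rho-\varepsilon_1}$ for large $N$. Since $\varepsilon_1$ is arbitrary, the theorem follows. ∎
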